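# Efficiency of Complete Case Analysis for Regression with a Covariate Subject to a Detection Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

When a covariate in a generalized linear model is left-censored by a limit of detection, Kong and Nan impose a semiparametric accelerated failure time model on it in order to improve on complete case analysis. We ask whether that model contains any information about the regression coefficients beyond what is in the complete cases. When the other covariates are bounded and concentrations can be arbitrarily small, the answer depends on the response distribution and on the number of continuous covariates. For almost every parameter value, complete case analysis is semiparametrically efficient in Poisson regression with no continuous covariate and in logistic regression with at most one. In the remaining cases of normal, Poisson and logistic regression, the efficiency bound is strictly below the complete case variance for every coefficient. For Poisson regression we give a necessary and sufficient condition covering all bounded designs. The condition is arithmetic: with one binary covariate, complete case analysis is efficient exactly when the concentration ratio between the two groups is irrational.

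## 1 Introduction

Laboratory assays often report only that a concentration lies below a limit of detection. If the concentration is a covariate, discarding these subjects leaves the regression estimates consistent (Nie et al., 2010), but is generally regarded as wasteful. Kong and Nan (2016) proposed to use them through a linear model for the log concentration with an unspecified error distribution. Subjects with high predicted concentrations then reveal a part of the error distribution that is censored for the others. Chen et al. (2022) extended the approach to several censored covariates, and Zhang et al. (2025) to regressions specified only through the mean.

The efficiency bound of this model does not appear to have been studied. The closest result is that of Lee et al. (2024), who obtain the efficient score for a randomly censored covariate. It solves an integral equation whose leading coefficient is the probability that a given covariate value is observed. With a fixed limit and bounded predictors, that probability is zero on a whole tail of the error distribution, which we call the *hidden tail*. This tail affects the data only through the responses of censored subjects, so it competes with the regression coefficients for the information in those responses.

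We determine when any information is left. Normal, Poisson and logistic regression need, respectively, zero, one and two continuous covariates. Below the threshold, for almost every parameter value, no regular estimator improves on complete case analysis. At or above it, every coefficient has a strictly smaller variance bound.

The proofs use functions of the data whose mean is free of a latent distribution. This device is standard for mixture models (Lindsay, 1983; Bickel et al., 1993) and is called functional differencing by Bonhomme (2012). The work here is to decide when such functions exist and whether they are correlated with the regression scores. Proofs are given in the Supplementary Material.

## 2 The semiparametric model

Let $Y$ be the response, $X\in\mathbb R^p$ the fully observed covariates, with law $F$, and $Z>0$ a concentration that is recorded only when $Z\ge L$. Given $(X,Z)$, the response is normal, Poisson or Bernoulli, with canonical link and linear predictor $(1,X')\beta+\gamma Z$. The parameter of interest is $\theta=(\beta',\gamma)'$, to which the variance $\phi$ is appended in the normal model. We use the model of Kong and Nan with the transformation of their simulation study:
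$$-\log Z=X'\alpha+\varsigma,\qquad \varsigma\text{ independent of }X .$$
Let $\eta$ be the density of $U=e^{-\varsigma}$. The nuisance parameters are $\alpha$, $\eta$ and $F$. Put
$$a(x)=(1,x')\beta,\qquad b(x)=\gamma e^{-x'\alpha},\qquad c(x)=Le^{x'\alpha}.$$
The linear predictor is $a(X)+b(X)U$, and the detection indicator is $\Delta=1\{U\ge c(X)\}$. We observe independent copies of $O=(Y,X,\Delta,\Delta Z)$.

Let $c_*$ and $c^*$ be the minimum and maximum of $c$ on the support of $X$. The hidden tail is the interval $(0,c_*)$. Conditions 1–3 of the Appendix are assumed throughout.

## 3 The efficient information

Let $\dot\ell$ be the full data score for $\theta$, and write the location score of $\varsigma$ as $\iota(U)$. The observed data score for $\theta$ is $\Delta\dot\ell+S_0$, where $S_0=(1-\Delta)E(\dot\ell\mid O)$. The scores for $(\alpha,\eta)$ are dense among the functions
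$$N(e,\psi)=E\{X'e\,\iota(U)+\psi(U)\mid O\},\qquad e\in\mathbb R^p,\quad \psi\in L_2(\eta),\quad E\psi(U)=0 .$$
Scores for $F$ are orthogonal to all of these. Because $E(\dot\ell\mid X,U)=0$, the term $\Delta\dot\ell$ is orthogonal to $S_0$ and to every $N(e,\psi)$. The efficient information is therefore $I_c+J$, where
$$I_c=E(\Delta\dot\ell\dot\ell'),\qquad v'Jv=\inf_{e,\psi}E\{v'S_0-N(e,\psi)\}^2. \tag{1}$$

The complete case maximum likelihood estimator is regular, with asymptotic variance $I_c^{-1}$. It is efficient if and only if $J=0$. If $J$ is positive definite, written $J>0$, it misses the bound for every nonzero linear combination of $\theta$.

## 4 Asymptotic efficiency

A *design with $k$ continuous covariates* is one satisfying Condition 4. It may also contain any number of discrete covariates. We write $\alpha_c,\beta_c\in\mathbb R^k$ for the coefficients of the continuous ones.

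**Theorem 4.1.** (All or nothing.) *Consider a design with $k$ continuous covariates. Let $k_0=0,1,2$ for normal, Poisson and logistic regression, respectively. Outside a Lebesgue null set of values of $(\alpha,\beta)$, which does not depend on $\gamma$ or $\eta$,*
$$J=0\ \text{ if }k<k_0,\qquad J>0\ \text{ if }k\ge k_0 .$$

This follows from three results with explicit conditions.

**Theorem 4.2.** (Normal regression.) *If $\alpha\ne0$, then $J>0$.*

**Theorem 4.3.** (Poisson regression.)

*(i) $J=0$ if and only if $X$ is almost surely a function of $X'\alpha$ and, for every positive rational $r\neq1$, the laws of $X'\alpha$ and $X'\alpha+\log r$ are mutually singular.*

*(ii) $J>0$ under Condition 4 if $\alpha_c\ne0$. The same holds if $X\in\{0,1\}$ and $e^\alpha\ne1$ is rational.*

**Theorem 4.4.** (Logistic regression.)

*(i) $J=0$ if $x\mapsto(a(x),b(x))$ is one-to-one on the support of $X$ and maps it into finitely many disjoint graphs $\{(a_j(b),b):\gamma b>0\}$ of continuous functions.*

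*(ii) $J>0$ under Condition 4 if $\alpha_c$ and $\beta_c$ are linearly independent.*

The proofs that $J=0$ perturb only the hidden tail. In those cases complete case analysis remains efficient even if $\alpha$, $F$ and the restriction of $\eta$ to $[c_*,\infty)$ are known.

The thresholds reflect which functions of $u$ can be estimated without bias from $Y$ at a given $x$. A normal response estimates $e^{i\omega u}$ at every $x$, so any two covariate values can be compared in a way that cancels the hidden tail. A Poisson response estimates $e^{jb(x)u}$ for integers $j\ge0$, so two values can be compared when $b(x)/b(\tilde x)$ is rational. A binary response estimates a single logistic curve in $u$. We show that these curves cannot cancel along the graphs in Theorem 4.4(i), and that a two-dimensional family has enough cancellations to detect every direction of $\theta$.

## 5 Examples

### 5.1 Two groups with a count response

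Let $X$ be binary with mean $\pi_1$, so that $e^\alpha$ is the ratio of the median concentrations in the two groups. By Theorem 4.3, complete case analysis is efficient exactly when $e^\alpha$ is irrational. When $e^\alpha=l/j$, additional information comes from
$$g(Y,X)=\frac{1-X}{1-\pi_1}(Y)_j\,e^{-ja(0)}-\frac X{\pi_1}(Y)_l\,e^{-la(1)},$$
where $(y)_j=y(y-1)\cdots(y-j+1)$. This function has mean zero given $U$.

### 5.2 Logistic regression

Suppose $X$ has finite support and the pairs $(a(x),b(x))$ are distinct. The conclusion then has a finite-sample form. With $\sigma(t)=1/(1+e^{-t})$, the proof of Theorem 4.4(i) shows that the functions $1$ and $\sigma\{a(x)+b(x)u\}$ are linearly independent on every interval. Thus, after any small change in $\theta$, a small mass-preserving change in the hidden tail restores $\mathrm{pr}(Y=1,\Delta=0\mid X=x)$ for all $x$. Along this submodel the likelihood ratio equals the complete case likelihood ratio at every sample size.

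Kong and Nan simulate one binary and one continuous covariate. For such a design, $J=0$ whenever $\alpha_c\ne0$ and the slope vectors of the two regressions are not proportional. This does not conflict with the gains they report. Their slope vectors happen to be proportional. More importantly, their hidden tail starts over ten standard deviations above the mean of each component of their error mixture, so it is negligible at their sample sizes.

## 6 Discussion

A correctly specified accelerated failure time model with strong predictors does not by itself imply an asymptotic gain over complete case analysis. Where $J=0$, a regular estimator can gain only under further assumptions on the hidden tail, such as that it is empty or parametric. Residual plots for the concentration model cannot check the shape of that tail, since no residual is observed there.

Our results concern information bounds at a fixed distribution. When $J>0$ we do not quantify the gain, which may be small, nor do we construct a practical estimator attaining the bound. We also do not treat $\gamma=0$, unbounded $X$, or a response model that is linear in $\log Z$.

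## Appendix: regularity conditions

**Condition 1.** $X$ is bounded and has a nonsingular covariance matrix, with $p\ge1$.

**Condition 2.** $\gamma\ne0$.

**Condition 3.** The error $\varsigma$ has an absolutely continuous density with finite Fisher information for location. For some finite $\bar u>c^*$, the density $\eta$ is positive on $(0,\bar u)$ and zero beyond.

**Condition 4.** $X=(X_d',X_c')'$, where $X_d$ has finite support and $X_c\in\mathbb R^k$. Given each value of $X_d$, the law of $X_c$ dominates a positive multiple of Lebesgue measure on some open ball. Either component may be absent.

Remark: Kong and Nan also assume bounded $(X,Z)$ and finite Fisher information. Positivity of $\eta$ near zero says that concentrations can be arbitrarily small. The inequality $\bar u>c^*$ gives every subject a chance of detection.

# Supplementary Material

## S1 General semiparametric theory

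Section 3 uses two standard facts (van der Vaart, 1998, Chapter 25). First, a fixed measurable map of the data preserves differentiability in quadratic mean and replaces scores by their conditional expectations. Second, if the efficient information $I$ is nonsingular, the limit law of any regular estimator is a convolution with $N(0,I^{-1})$, and this normal law gives the local asymptotic minimax bound for subconvex losses.

For a function $g(y,x)$ define
$$\bar g(u)=\int E\{g(Y,x)\mid X=x,U=u\}\,dF(x),$$
$$\langle g,v\rangle=E\{(1-\Delta)g\,v'\dot\ell\}=\int\!\!\int_0^{c(x)}\partial_vE\{g(Y,x)\mid x,u\}\,\eta(u)\,du\,dF(x).$$
Here $\partial_v$ differentiates in $\theta$ along $v$, with $g$ held fixed. Call the set $\{x:c(x)\ge c_1\}$ *admissible* if $\mathrm{pr}\{c(X)\le c_1\}>0$. Some increasing sequence of admissible sets has a union of probability one.

**Lemma 1.** *(a) Suppose every $g$ with $E(1-\Delta)g^2<\infty$ and $\bar g=0$ almost everywhere on $(0,c_*)$ is almost surely a function of $x$ alone. Then $J=0$.*

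*(b) Suppose $v'Jv=0$. If $g$ is bounded by a polynomial in $|y|$, vanishes for $x$ outside an admissible set, and has $\bar g\equiv0$, then $\langle g,v\rangle=0$.*

*Proof.* (a) If $\psi$ has mean zero and is supported in $(0,c_*)$, then $N(0,\psi)$ vanishes on $\{\Delta=1\}$. Its inner product with $(1-\Delta)g$ is $\int\bar g\psi\eta$. So if $(1-\Delta)g$ is orthogonal to all these scores, $\bar g$ is constant on $(0,c_*)$. Subtracting the constant shows that $g$ is a function of $x$, and hence that $(1-\Delta)g$ is orthogonal to $S_0$. Thus $S_0$ lies in the closed span of these scores.

(b) By (1), there are $N(e_j,\psi_j)\to v'S_0$ in $L_2$. On $\{\Delta=1\}$ this says
$$\Delta\{X'e_j\,\iota(U)+\psi_j(U)\}\to0 .$$
Since $U>c^*$ implies $\Delta=1$, independence gives $\mathrm{var}(X'e_j)E\{\iota(U)^21(U>c^*)\}\to0$. The expectation is positive, because the density of $\varsigma$ falls continuously to zero at $-\log\bar u$. Hence $e_j\to0$ and $E\Delta\psi_j^2\to0$. If $c_1$ defines the admissible set, it follows that $\int_{c_1}^\infty\psi_j^2\eta\to0$.

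On the event $\{U<c_1,\ g\neq0\}$ we have $\Delta=0$. Therefore
$$E\{(1-\Delta)g\psi_j\}=\int_0^{c_1}\bar g\psi_j\eta+E\{(1-\Delta)g\psi_j1(U\ge c_1)\}\to0 .$$
So $\langle g,v\rangle=\lim_j E\{(1-\Delta)gN(e_j,\psi_j)\}=0$. ∎

## S2 Technical lemmas

### S2.1 Comparing two covariate values

The derivative of the linear predictor along $v$ is $\delta_v(x,u)=(1,x')v_\beta+v_\gamma e^{-x'\alpha}u$. Put
$$\mu_{v,x}(du)=\frac{\delta_v(x,u)}{b(x)}1\{0<u<c(x)\}\,\eta(u)\,du,\qquad \mathcal L_v(x,t)=\int e^{tu}\mu_{v,x}(du).$$

**Lemma 2.** *Let $c(x)\ne c(\tilde x)$, both at most $c^*$. If $\mu_{v,x}=\mu_{v,\tilde x}$, then $v_\gamma=0$ and $(1,x')v_\beta=(1,\tilde x')v_\beta=0$. The measures are equal if $\mathcal L_v(x,rt)=\mathcal L_v(\tilde x,rt)$ for some real $t\ne0$ and all $r=1,2,\ldots$.*

*Proof.* Say $c(\tilde x)<c(x)$. The affine function $\delta_v(x,\cdot)$ vanishes between these two points, hence everywhere. Both measures are then zero, which gives the first claim. The second is the Weierstrass approximation theorem in the variable $e^{tu}$. ∎

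By Condition 1, $v_\beta=0$ once $(1,x')v_\beta$ vanishes on the support of $X$. Under Condition 4 it suffices that it vanish on the ball attached to each value of $X_d$.

### S2.2 Limits of combinations of logistic curves

This subsection is needed only for Theorem 4.4(ii), and its notation is local. Write
$$\sigma_u(m,s)=\sigma\{2\pi(u-m)/s\}.$$
Call a smooth compactly supported function $\rho$ on $\{s>0\}$ *null* if $\int\rho\,\sigma_u\,dm\,ds=0$ for every real $u$. Translates of null functions in $m$ are null.

For kernels satisfying a differential equation in their parameters, null functions come from integration by parts; see Le et al. (2026), and Nguyen and Nguyen (2026) for Gaussian mixtures. Sonoda et al. (2021) describe null elements without a support restriction. We need to know which functions are annihilated by all null functions supported in a given small rectangle. Lemma 5 gives the necessary conditions that we use.

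Let $q$ range over $\mathbb Z+1/2$. Fix an even $\nu\ge2$ and put
$$q_0=\frac{\nu+1}2,\qquad \lambda=1+\frac1{q_0},\qquad W(q)=\frac1{\nu!}\prod_{|q'|<q_0}(q-q').$$
The polynomial $W$ is even, and $W(q_0+j)=\binom{\nu+j}{\nu}$. Define
$$\mathcal SH(z,s)=\sum_qW(q)H(z+iqs),\qquad \nabla_sH(z)=H(z-is/2)-H(z+is/2).$$
Let $\mathcal S^\pm$ be the parts of the sum with $\pm q>0$. The binomial series for $(1-x)^{-\nu-1}$ gives
$$\nabla_s^{\nu+1}\mathcal S^\pm H(\cdot,s)=\pm H\quad\text{on }\{\pm\operatorname{Im}z\ge q_0s\}. \tag{2}$$

Let $K=[-M,M]\times[s_1,s_2]$ with $s_2>\lambda^3s_1>0$. Let $K^d$ be $K$ with each side moved inward by $d$. For $H$ continuous on the pair of half-strips
$$\Omega_K=\{|\operatorname{Re}z|\le M,\ |\operatorname{Im}z|\ge q_0s_1\}$$
and holomorphic inside, put
$$\|H\|_K=\sup_{\Omega_K}(1+|z|)^{\nu+2}|H(z)|,\qquad [f]_K=\inf\{\|H\|_K:\mathcal SH=f\text{ on }K\}.$$
Fix a smooth probability density $\chi$ supported in $[-1,1]$, and set
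$$A_Rf(m,s)=\int f(e^rm,e^rs)R\chi(Rr)\,dr,\qquad A_RH(z)=\int H(e^rz)R\chi(Rr)\,dr .$$
Then $\mathcal SA_R=A_R\mathcal S$.

**Lemma 3.** *Put $d=R^{-0.9}$. For all large $R$, locally uniformly in $K$, every $f$ satisfies*
$$[A_Rf]_{K^{3d}}\le\tfrac12[f]_K+2\exp(R^{3/4})\sup_K|f| .$$

*Proof.* Call a quantity *negligible* if it is $O(R^{-n})$ for every $n$, uniformly in $f$ and in the variables concerned. Let $f=\mathcal SH$ with $\|H\|_K=1$, and put $\epsilon=\exp(-R^{3/4})$. Since $\|A_RH\|_{K^{3d}}\le2$, it suffices to show that $[A_Rf]_{K^{3d}}$ is negligible when $\sup_K|f|\le\epsilon$. Below, $C$ and $\kappa$ are positive constants that may change.

*Step 1: joining the half-strips.* Let
$$G(z)=\frac1{2\pi i}\int_{-M}^M\frac{f(m,s_1)}{m-z}\,dm,\qquad P=\pm\mathcal S^\pm H(\cdot,s_1)-G\quad\text{on }\{\pm\operatorname{Im}z>0\}.$$
We have $|\mathcal S^\pm H|\le C$ and $|G|\le C\epsilon|\operatorname{Im}z|^{-1/2}$. The jump of $G$ across $(-M,M)$ is $f=\mathcal S^+H+\mathcal S^-H$. Hence $\bar\partial P=0$ as a distribution, and $P$ is holomorphic for $|\operatorname{Re}z|<M$. The mean value property gives $|P|\le C$ for $|\operatorname{Re}z|\le M-d/4$.

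Put $H_1=\nabla_{s_1}^{\nu+1}P$. By (2), $H-H_1=\nabla_{s_1}^{\nu+1}G$ inside $\Omega_K$, and this is $O(\epsilon|z|^{-\nu-2})$ at infinity. Thus $\|H-H_1\|_{K^{d/4}}\le CR\epsilon$, and $|H_1|\le C(1+|z|)^{-\nu-2}$ on the full strip $|\operatorname{Re}z|\le M-d/4$.

*Step 2: smoothing.* Put $B=A_RH_1$ and $M'=M-d$. Each application of $z\partial_z$ to $B$ falls on $\chi$ and costs a factor $R$. Using Cauchy's estimates for bounded $z$, we obtain
$$|B^{(n)}(z)|\le C_nR^n(1+|z|)^{-n-\nu-2},\qquad |\operatorname{Re}z|\le M'. \tag{3}$$
Moreover $[A_Rf-\mathcal SB]_{K^d}\le CR\epsilon$, so $|\mathcal SB|\le CR\epsilon$ on $K^d$.

For $s\in[s_1+d,s_2-d]$, the function $\mathcal SB(z,s)/(z+2M)^\nu$ is bounded by $C$ on the strip. The two-constants theorem, applied above and below the real axis, gives
$$|\mathcal SB(m+i\tau,s)|\le C(1+|\tau|)^\nu(R\epsilon)^{\varpi},\qquad \varpi=\frac2\pi\arctan\frac{\cos(\pi m/2M')}{\sinh(\pi|\tau|/2M')}. \tag{4}$$
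Here $\varpi$ is the harmonic measure of the base of the half-strip.

*Step 3: low frequencies.* Let $\hat B(y)=\int B(it)e^{-2\pi iyt}dt$, so that $B(z)=\int\hat B(y)e^{2\pi yz}dy$. By (4), for $0\le t\le s$ and $j=0,\ldots,\nu$,
$$\sum_qW(q-j)B(it+iqs)=\mathcal SB(it+ijs,s)=O(\epsilon^\kappa).$$
The polynomials $W(\cdot-j)$ span those of degree at most $\nu$. So the same bound holds with $(t+qs)^j$ in place of $W(q-j)$. Multiplying by $e^{-2\pi i\ell t/s}$ and integrating over $[0,s]$ gives
$$\hat B^{(j)}(\ell/s)=O(\epsilon^\kappa),\qquad \ell\in\mathbb Z,\quad j\le\nu,\quad s\in[s_1+d,s_2-d]. \tag{5}$$

The set $\mathcal E=\{\ell/s:\ell\ne0,\ s_1+2d\le s\le s_2-2d\}$ contains all $y$ with $|y|\ge C$. Choose a smooth $\psi_1$, with $n$th derivative $O(R^n)$, that equals one within distance $1/R$ of $\mathcal E$ and zero beyond distance $3/R$. By (5), $\hat B=O(\epsilon^\kappa)$ on its support.

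Put $\Lambda=R^{0.7}$ and $\psi_2(y)=\psi(y/\Lambda)$, where $\psi$ is smooth, zero on $[-1,1]$ and one outside $[-2,2]$. Split $B=B_0+B_1+B_2$ by the Fourier multipliers $1-\psi_1$, $\psi_1-\psi_2$ and $\psi_2$.

First,
$$|B_1|\le C\Lambda\epsilon^\kappa e^{4\pi M\Lambda}\le C\epsilon^{\kappa/2}.$$
Also, $B_1$ is obtained from $B'$ by the smooth compactly supported multiplier $(\psi_1-\psi_2)/(2\pi y)$. So (3) gives $|B_1|\le R^C(1+|z|)^{-\nu-3}$. A weighted geometric mean of these bounds shows that $(1+|z|)^{\nu+2}|B_1|$ is negligible on the strip.

Next, for $n\ge2$ the inverse Fourier transform of $\psi(y)(2\pi y)^{-n}$ is bounded and rapidly decreasing. Convolve its rescaling with $B^{(n)}$, and with $B$, along vertical lines. This gives
$$|B_2(z)|\le C_nR^{0.3n}(1+|z|)^{-n-\nu-2},\qquad B_2=P_n^{(n)}\ \text{ with }|P_n|\le C_n\Lambda^{-n}. \tag{6}$$

Finally, $B_0=B-B_1-B_2$ decays like $|z|^{-\nu-2}$ and has a compactly supported transform, so Poisson summation applies. It shows that $\mathcal SB_0(\cdot,s)$ depends only on the derivatives of $(1-\psi_1)\hat B$ of order at most $\nu$ at the points $\ell/s$. For $s\in[s_1+2d,s_2-2d]$ these vanish unless $\ell=0$. Let $B_0^*$ have as its transform the Taylor polynomial of $\hat B$ of degree $\nu$ at zero, times a fixed smooth cutoff that is one near zero and supported in $|y|<1/s_2$. Then $\mathcal SB_0=\mathcal SB_0^*$ for these $s$. By (5), $(1+|z|)^{\nu+2}|B_0^*|$ is negligible on the strip.

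It remains to prove that $\|B_2\|_{K^{3d}}$ is negligible. By (6), we need only consider $|\operatorname{Im}z|\le R^{0.4}$.

*Step 4: high frequencies.* Let $z=m+it$ with $|m|\le M-2d$ and $(q_0+1)s_1\le|t|\le R^{0.4}$. Write $t=q\bar s$ with $|q|\ge q_0$ and $\bar s\in[\lambda s_1,\lambda^2s_1]$. This is possible because $(|q|+1)/|q|\le\lambda$.

For $|s-\bar s|\le R^{-0.6}$, the number $\tau=t-qs$ is $O(R^{-0.2})$. Hence $\varpi\ge\kappa R^{-0.7}$ in (4), and $\mathcal SB(m+i\tau,s)=O\{\exp(-\kappa R^{0.05})\}$. By Step 3, the quantity
$$\mathcal SB_2(m+i\tau,s)=W(q)B_2(z)+\sum_{j\ne0}W(q+j)B_2(z+ijs)$$
is negligible too.

Average this over $s$ with density $R^{0.6}\chi\{R^{0.6}(s-\bar s)\}$. Integrating by parts $n$ times and using (6) bounds the $j$th term by $C_n|W(q+j)|\,|j|^{-n}R^{-0.1n}$. For $n\ge\nu+2$ these bounds sum to $O(R^{0.4\nu-0.1n})$. As $W(q)\ge1$, $B_2(z)$ is negligible.

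*Step 5: the lowest heights.* On $K^{2d}$, both $\mathcal SB_2$ and the sum of its terms with $|q|>q_0$ are now negligible. Therefore so is
$$B_2(m+iq_0s)+B_2(m-iq_0s).$$
This function is harmonic in $(m,q_0s)$, so its gradient is negligible on $K^{3d}$. The two partial derivatives determine $B_2'(m\pm iq_0s)$ separately. Integrating down from $s=\lambda s_1$, where Step 4 applies, covers the rest of $\Omega_{K^{3d}}$. ∎

The next lemma iterates this estimate in the manner of Lebeau and Robbiano (1995) and Miller (2010).

**Lemma 4.** *Let $g$ be a uniform limit on $K$ of functions $f$ with $[f]_K<\infty$. For each small $\varepsilon>0$ there are a probability measure $\Pi$ on $[-\varepsilon,\varepsilon]$ and a function $H$ with $\|H\|_{K^\varepsilon}<\infty$ such that*
$$\int g(e^rm,e^rs)\,\Pi(dr)=\mathcal SH(m,s)\quad\text{on }K^\varepsilon .$$

*Proof.* Let $R_j=j^{1.2}$. Then $\sum R_j^{-0.9}<\infty$ and $R_j^{3/4}=j^{0.9}$. Fix a large $j_0$ with $3\sum_{j\ge j_0}R_j^{-0.9}<\varepsilon/2$. Apply Lemma 3 with $R_{j_1},R_{j_1-1},\ldots,R_{j_0}$ in turn. Averaging does not increase the supremum norm, so
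$$[A_{R_{j_0}}\cdots A_{R_{j_1}}f]_{K^{\varepsilon/2}}\le2^{j_0-j_1-1}[f]_K+2\sum_{j\ge j_0}2^{j_0-j}e^{j^{0.9}}\sup_K|f| .$$
The series converges. As $j_1\to\infty$, the composed averages converge to an average against a probability measure $\Pi$ on $[-\varepsilon,\varepsilon]$ that does not depend on $f$. Montel's theorem and dominated convergence give the claim for $f$, with $\|H\|_{K^{3\varepsilon/4}}\le C\sup_K|f|$. Applying them once more gives the claim for $g$. ∎

**Lemma 5.** *Let $V$ be an open rectangle with compact closure in $\{m<0,s>0\}$. Suppose*
$$\Phi(m,s)=\sum_{\ell\ge1}(-1)^\ell\{\xi_\ell(s)+m\zeta_\ell(s)\}e^{2\pi\ell m/s}\quad\text{on }V,$$
*with continuous coefficients that are uniformly $O(\ell)$. If $\int\rho\Phi=0$ for every null $\rho$ supported in $V$, then every $\zeta_\ell$ vanishes and $\xi_\ell(s)$ depends only on $\ell/s$.*

*Proof.* Fix any closed rectangle $K\subset V$, and choose $\nu$ so large that $s_2>\lambda^3s_1$. Translate $m$ to centre $K$ at zero, which does not affect the conclusion. Put $f=\Phi/s$. Then $f=f_0+mf_1$, where $f_0$ and $f_1$ extend holomorphically in the first variable to a vertical strip, have period $is$, and have no constant Fourier term. This form is preserved by averaging over maps $(m,s)\mapsto(e^rm+h,e^rs)$ near the identity.

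The partial fraction expansion of $\sec^2$ gives
$$k_u(m,s):=\sum_q(m-u+iqs)^{-2}=-(2\pi/s)\,\partial_u\sigma_u(m,s).$$
Since $\sigma_u\to0$ as $u\to-\infty$, a test function $\rho$ on $V$ that annihilates all $k_u$ has $\rho/s$ null. It therefore annihilates $f$.

Let $\mathcal D=\prod_{|q|<q_0}(\partial_s-iq\partial_m)$. Then
$$\mathcal Dk_u=i^\nu\nu!\,\mathcal S\{\partial_z^\nu(z-u)^{-2}\},$$
so $[\mathcal Dk_u]_K<\infty$. Let $T$ be an average over the maps above, with a smooth density concentrated near $(h,r)=0$. Suppose a complex measure $\mu$ on $K$ annihilates every $\mathcal Dk_u$. The functional $\mu\circ\mathcal D\circ T$ is given by a test function on $V$. It annihilates every $k_u$, since the maps permute these functions up to scalars. Hence $\mu(\mathcal DTf)=0$. By the Hahn–Banach theorem, $\mathcal DTf$ satisfies the hypothesis of Lemma 4. Thus
$$g:=\mathcal D\tilde f=\mathcal SH\ \text{ on }K^\varepsilon,\qquad \tilde f(m,s)=\int e^{-\nu r}\,Tf(e^rm,e^rs)\,\Pi(dr).$$
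The smooth function $\tilde f=\tilde f_0+m\tilde f_1$ has the same form as $f$. Its coefficients $\tilde\xi_\ell,\tilde\zeta_\ell$ tend to $\xi_\ell,\zeta_\ell$ as the averages shrink. So it suffices to prove the conclusion for them.

For a function of period $is$, the operator $\partial_s$ acts as $-(z/s)\partial_z$, up to a periodic term. Hence $g$ is a polynomial in $z$ with periodic coefficients. Its top term is $z^{\nu+1}s^{-\nu}\partial_z^\nu\tilde f_1$. If $\tilde f_1=0$, its top term is $z^\nu s^{-\nu}\partial_z^\nu\tilde f_0$.

The identity $\mathcal S^+H+\mathcal S^-H=g$ continues both summands to the full strip. By (2), the upper and lower parts of $H$ then have continuations $H^+$ and $H^-$ to that strip, and
$$H^+-H^-=\nabla_s^{\nu+1}g(\cdot,s).$$
The right side is a nonzero multiple of $\partial_z^\nu\tilde f_1(z+is/2,s)$. The left side does not depend on $s$, so it has an interval of periods and is constant. It has no constant Fourier term, so it is zero. Thus $\tilde f_1=0$, and $H$ is holomorphic on the full strip.

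Now apply $\nabla_s^\nu$ to $g=\mathcal SH$. The $\nu$th difference of $W$ is one, so Poisson summation gives
$$i^\nu\nu!\,\partial_z^\nu\tilde f_0(z,s)=\sum_qH(z+iqs)=\frac1s\sum_\ell(-1)^\ell\hat H(\ell/s)e^{2\pi\ell z/s}.$$
Therefore $i^\nu\nu!\,(2\pi\ell/s)^\nu\tilde\xi_\ell(s)=\hat H(\ell/s)$, and $\tilde\xi_\ell(s)$ depends only on $\ell/s$. ∎

## S3 Proofs of the theorems

### S3.1 Proof of Theorem 4.2

Let $v'Jv=0$, and let $w$ be bounded, have mean zero and vanish outside an admissible set. For real $\omega\neq0$ put
$$g(y,x)=w(x)\exp\left\{\frac{i\omega(y-a(x))}{b(x)}+\frac{\phi\omega^2}{2b(x)^2}\right\}.$$
Its conditional mean is $w(x)e^{i\omega u}$, so $\bar g=0$. Applying Lemma 1(b) to the real and imaginary parts, for all such $w$, shows that
$$\int_0^{c(x)}e^{i\omega u}\left\{\frac{\delta_v(x,u)}{b(x)}+\frac{i\omega v_\phi}{2b(x)^2}\right\}\eta(u)\,du$$
is almost surely constant in $x$. By continuity it is constant on the support of $X$. This is the Fourier transform of the distribution
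$$\mu_{v,x}-\frac{v_\phi}{2b(x)^2}\,\partial_u\{\eta1_{(0,c(x))}\},$$
which therefore does not depend on $x$.

Since $\alpha\ne0$, each support point $x$ has a partner $\tilde x$ with $c(\tilde x)\ne c(x)$. At the larger of these two values $\eta$ is continuous and positive. Unless $v_\phi=0$, one distribution has an atom there and the other does not. So $v_\phi=0$, and Lemma 2 gives $v=0$. ∎

### S3.2 Proof of Theorem 4.3

The singularity condition says that the laws of $jb(X)$, $j=1,2,\ldots$, are mutually singular.

*Sufficiency in (i).* Let $g$ be as in Lemma 1(a). Expand its mean under a Poisson law with mean $t$:
$$e^{-t}\sum_yg(y,x)t^y/y!=\sum_{j\ge0}g_j(x)t^j .$$
There are $\epsilon,t_0>0$ with $\mathrm{pr}(Y=y,\Delta=0\mid X)\ge\epsilon t_0^y/y!$. The Cauchy–Schwarz inequality then gives $\int\sum_j|g_j|R^j\,dF<\infty$ for every $R$. Hence
$$\bar g(u)=\sum_j\int g_j(x)e^{ja(x)}e^{jb(x)u}\,dF(x)$$
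is entire, and so vanishes identically.

On the imaginary axis this is the Fourier transform of the finite measure $\sum_j\mu_j$, where $\mu_j$ is the image of $g_je^{ja}F$ under $x\mapsto jb(x)$. These measures are mutually singular, so each is zero. Since $X$ is a function of $b(X)$, we get $g_j=0$ almost surely for $j\ge1$. Thus $g(y,x)=g_0(x)$, and Lemma 1(a) applies.

*Necessity in (i).* Write $g_{w,j}=w(x)(y)_je^{-ja(x)}$. Then
$$\bar g_{w,j}(u)=\int we^{jbu}\,dF,\qquad \langle g_{w,j},v\rangle=\int w(x)\,jb(x)\,\mathcal L_v\{x,jb(x)\}\,dF(x). \tag{7}$$

Suppose $X$ is not a function of $X'\alpha$. For some coordinate $X_i$ and some admissible set, the restriction $w$ of $X_i-E(X_i\mid X'\alpha)$ to that set is nonzero. Then $\bar g_{w,1}=0$. If $v$ selects the coefficient of $X_i$,
$$\langle g_{w,1},v\rangle=E\left\{w(X)^2\int_0^{c(X)}e^{b(X)u}\eta(u)\,du\right\}>0 .$$
So $J\ne0$ by Lemma 1(b).

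Suppose instead that the laws of $jb(X)$ and $lb(X)$ are not mutually singular for some $j>l$. This remains true after restriction to some admissible set. There are then $w,\tilde w$ with values in $[0,1]$, vanishing outside that set, such that $jb$ maps $wF$ and $lb$ maps $\tilde wF$ to the same nonzero measure $\mu$. The function $g=g_{w,j}-g_{\tilde w,l}$ has $\bar g=0$. If $v$ selects $\gamma$, then (7) and $c=\gamma L/b$ give
$$\langle g,v\rangle=\int\frac t\gamma\int_{l\gamma L/t}^{j\gamma L/t}ue^{tu}\eta(u)\,du\,\mu(dt)>0 .$$
Again $J\ne0$.

*Part (ii).* Let $v'Jv=0$. Fix a value of $X_d$ and a point $x$ in its ball. As $\alpha_c\ne0$, the same ball contains a point $\tilde x$ with $jb(x)=lb(\tilde x)$ for some positive integers $j\ne l$.

Let $wF$ and $\tilde wF$ be uniform laws on small balls of equal radius about $x$ and $\tilde x$. The weights are bounded by Condition 4. They vanish outside an admissible set, because $c$ takes smaller values elsewhere in the large ball. Since $b(x+h)=b(x)e^{-h'\alpha}$, the function $g=g_{w,rj}-g_{\tilde w,rl}$ has $\bar g=0$ for every integer $r\ge1$.

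Apply Lemma 1(b) and (7), and let the radius tend to zero. This gives $\mathcal L_v(x,rt)=\mathcal L_v(\tilde x,rt)$ with $t=jb(x)$. As $x$ was arbitrary, Lemma 2 gives $v=0$. For binary $X$, use the point masses at $0$ and $1$; the whole support is then admissible. ∎

### S3.3 Proof of Theorem 4.4

Replacing $Y$ by $1-Y$ if necessary, assume $\gamma>0$. Put $m=-a/b$ and $s=2\pi/b$, so that $\mathrm{pr}(Y=1\mid x,u)=\sigma_u(m,s)$.

*Part (i).* We use the poles of the logistic function, as Fefferman (1994) and Vlačić and Bölcskei (2021) do for finite networks. A function $g$ as in Lemma 1(a) has the form $g_0(x)+yw(x)$. Both $g_0$ and $w$ lie in $L_2(F)$, because $\mathrm{pr}(Y=y,\Delta=0\mid X)$ is bounded below. Let $\mu$ be the image of $wF$ under $x\mapsto(m,s)$. Then $\Psi(u)=\int\sigma_u\,d\mu$ is constant on $(0,c_*)$.

Suppose $\mu\ne0$, and let $s_0$ be the least value of $s$ on its support. As a function of $u$, $\sigma_u$ has simple poles at $m+iqs$, $q\in\mathbb Z+1/2$, with residue $s/(2\pi)$. On the strip $-s_0/2<\operatorname{Im}u<3s_0/2$, therefore,
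$$\Psi(u)=\frac1{2\pi}\int\frac{s\,d\mu(m,s)}{u-m-is/2}+\text{a holomorphic function}.$$

The points $m+is/2$ lie on finitely many disjoint continuous graphs over the imaginary coordinate, starting at height $s_0/2$. These graphs have area zero. Their complement in the strip is connected, since each region between them adjoins the part below height $s_0/2$. So $\Psi$ is constant almost everywhere in the strip.

Applying $\bar\partial$ shows that $\mu$ vanishes on $\{s<3s_0\}$, which contradicts the choice of $s_0$. Hence $\mu=0$, and injectivity gives $w=0$. Lemma 1(a) applies.

*Part (ii).* Let $v'Jv=0$. Fix a value of $X_d$ and a point $x_0$ in its ball. Consider the plane through $x_0$ spanned by $\alpha_c$ and $\beta_c$. On this plane $x$ is an affine function of $(a,\log b)$, so $(m,s)$ are coordinates and
$$\delta_v=\kappa_0+\kappa_1a+\kappa_2\log b+v_\gamma bu/\gamma$$
for some constants $\kappa_0,\kappa_1,\kappa_2$. Using this expression with $a=-bm$, define for all real $m$
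$$\Phi(m,s)=\int_0^{\gamma L/b}\sigma'\{b(u-m)\}\,\delta_v\,\eta(u)\,du .$$

Let $V_0$ be a small open rectangle about the coordinates of $x_0$, and let $\rho$ be null and supported in $V_0$. Choose $w$ so that $w\,dF$ is the product of $\rho\,dm\,ds$ and a uniform law on a small ball in the $k-2$ orthogonal coordinates. As in the Poisson case, $w$ is bounded and vanishes outside an admissible set. Since $\rho$ is null, $g=yw(x)$ has $\bar g=0$. Applying Lemma 1(b) and shrinking the small ball gives $\int\rho\Phi=0$.

Let $V\subset\{m<0\}$ be a narrower rectangle with the same range of $s$, bounded away from $m=0$. For a null $\rho$ supported in $V$, the function
$$h\mapsto\int\rho(m,s)\Phi(m+h,s)\,dm\,ds$$
is real analytic on $\mathbb R$. It vanishes on the interval of shifts that carry $V$ into $V_0$, and hence also at $h=0$.

For $t>0$ we have $\sigma'(t)=-\sum_{\ell\ge1}(-1)^\ell\ell e^{-\ell t}$. So on $V$ the function $\Phi$ has the form required in Lemma 5, with
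$$\zeta_\ell=\kappa_1\ell b\int_0^{\gamma L/b}e^{-\ell bu}\eta(u)\,du .$$
That lemma gives $\kappa_1=0$. It follows that $\xi_\ell=-\ell b\,\mathcal L_v(x,-\ell b)$, and by the lemma this depends only on $\ell b$.

Choose a point $\tilde x$ of the plane, with coordinates in $V_0$, such that $jb(x_0)=lb(\tilde x)$ for some positive integers $j\ne l$. Then $\mathcal L_v(x_0,rt)=\mathcal L_v(\tilde x,rt)$ for $t=-jb(x_0)$ and all $r\ge1$. As $x_0$ was arbitrary, Lemma 2 gives $v=0$. ∎

### S3.4 Proof of Theorem 4.1

For $k\ge k_0$, the hypotheses of Theorems 4.2, 4.3(ii) and 4.4(ii) fail only on null sets.

For $k=0$, exclude the countably many hyperplanes on which $\exp\{(x-\tilde x)'\alpha\}$ is rational for two distinct support points. Theorem 4.3(i) then gives $J=0$ for Poisson regression. Theorem 4.4(i), with constant functions $a_j$, gives it for logistic regression.

For logistic regression with $k=1$ and $\alpha_c\ne0$, the points with $X_d=x_d$ map one-to-one into the graph
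$$a=\beta_0+x_d'(\beta_d-\alpha_d\beta_c/\alpha_c)-(\beta_c/\alpha_c)\log(b/\gamma).$$
Here $\beta_0$ is the intercept, and $\alpha_d,\beta_d$ are the coefficients of $X_d$. These graphs are disjoint unless $(x_d-\tilde x_d)'(\alpha_c\beta_d-\beta_c\alpha_d)=0$ for two distinct values of $X_d$. That condition defines a null set, and outside it Theorem 4.4(i) applies. ∎
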